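# A Two-Thirds Law for Packetized Direct Load Control: The Worst-Case Cycling Cost per Appliance of Exactly Flat Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized direct load control (PDLC) flattens the demand of a pool of thermostatic loads by keeping a fixed number of them switched on. The cost is that compressors cycle faster than they would under their own thermostats. This paper determines the worst-case order of that cost for the individual appliance. We use the first-order thermal model, with room parameters taken from a fixed compact set that contains a range of time constants. Consider a large pool of $N$ equally rated appliances with known constant parameters and no disturbances, and allow each to cycle a fraction $\epsilon$ faster. If $\epsilon\ge CN^{-2/3}$, every such pool can be run at exactly constant demand after a transient, with all rooms in their comfort bands. If $\epsilon\le cN^{-2/3}$, the smallest mean fluctuation that can be guaranteed has order $\min\{N,1/\epsilon\}^{1/2}$.

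Three theorems give this law. The first balances the phases of any number of cyclic loads with comparable periods. The second gives a packet schedule that protects every single compressor run. It also covers unequal ratings, slowly varying forecast weather, small unknown disturbances, and real-time targets near the baseline. The third is a matching lower bound for all schedules, packetized or not.

## I. Introduction

A thermostat switches its appliance only at the ends of the comfort band, so no controller that respects the band can cycle more slowly. Independent thermostats, however, produce a total demand that fluctuates by about $\sqrt N$ appliances. An operator who removes this fluctuation must switch some appliances early, and their owners bear the wear. A load control program therefore needs to know how small a share of extra cycling it can promise to every participant.

Zhang and Baillieul [1] introduced PDLC, in which the operator grants a fixed number of energy packets in each time interval. For rooms with a common thermal model [2], they showed that sufficiently short packets give both constant demand and comfort. The packet length they certify has order $1/N$, and a compressor may be switched after every packet. They point out that real units cannot be cycled arbitrarily fast, and they take the thermostat's duty cycle as their baseline. They do not determine how close to that baseline a flat schedule can come.

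Several lines of work address cycling and aggregate demand. Scheduling for peak reduction is studied in [3] and [4]. Desynchronization is proved for identical loads in [5]. Short-cycling limits are included in aggregate capacity models in [6] and [7]. Randomized controllers [8], [9] shape the expected demand, but independent switching leaves a fluctuation of order $\sqrt N$. The closest work is on mode counting. Nilsson and Ozay [10] and Jang, Ozay and Mathieu [11] synthesize controllers with hard bounds on the demand of pools made of nearly homogeneous classes. Lockout times are included in [11] and in the counter-switching policy of [12]. To our knowledge, none of these works determines the least extra cycling per appliance that flat demand requires.

The objective of this paper is to find that quantity in the worst case. Let $R(N,\epsilon)$ be the least mean absolute fluctuation that can be guaranteed for $N$ unit-rated appliances, with constant parameters and no disturbances, when each may start at most $1+\epsilon$ times as often as its thermostat. Suppose the parameters lie in a fixed compact set that contains a range of time constants. We prove that, for large $N$,

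$$
R(N,\epsilon)\asymp
\begin{cases}
\sqrt N, & 0<\epsilon\le 1/N,\\
\epsilon^{-1/2}, & 1/N\le\epsilon\le cN^{-2/3},\\
0, & \epsilon\ge CN^{-2/3}.
\end{cases}
\tag{1}
$$

Near the threshold, multiplying $\epsilon$ by a constant takes the fluctuation from order $N^{1/3}$ to zero.

The exponent comes from two effects. Steering the phases of the appliances reduces the fluctuation to order $\epsilon^{-1/2}$, whatever the size of the pool. Postponing switches by one packet moves the demand by order $\epsilon N$. The second effect cancels what the first leaves when $\epsilon N$ exceeds a multiple of $\epsilon^{-1/2}$. The lower bound shows that no other method does better.

For sinusoids with integer frequencies, balancing by a choice of signs goes back to Spencer [13]; see also [14]. Here the waveforms are discontinuous, the frequencies drift, and the horizon is infinite. We use the partial coloring theorem of [15] and the rounding argument of [16], in the multiple-choice form of [17]. Removing the randomness from a random change of variable in stages also appears in the work of Kozma and Olevskii on Fourier series [18]. The lower bound uses Maurey's sampling argument [19] and the Carleson–Hunt theorem [20], [21].

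Section II gives the setup and Section III the thermal model. Section IV balances the phases, and Section V builds the packet schedule. Section VI proves the lower bound and (1). Section VII discusses robustness, and Section VIII concludes.

## II. The Packet Scheduling Setup

The problem is specified by the following four points.

(1) There are $N$ appliances. Appliance $i$ has rating $p_i\in(0,1]$ and switch state $u_i(t)\in\{0,1\}$. The total rating is $S=\sum_i p_i$, and the demand is $D(t)=\sum_i p_iu_i(t)$.

(2) A *schedule* consists of right-continuous functions $u_i$ with finitely many switches on bounded intervals. It is *comfortable* if every room stays in its closed comfort band at all times. It has *packet length* $h$ if all switches occur at multiples of $h$. A *run* is the interval between two consecutive switches of one appliance.

(3) Let $t_{on}$ and $t_{off}$ be the run lengths of an appliance under its own thermostat. Its period is $P=t_{on}+t_{off}$ and its duty cycle is $d=t_{on}/P$. A schedule is *$\epsilon$-gentle* if every on-run lasts at least $(1-\epsilon)t_{on}$ and every off-run lasts at least $(1-\epsilon)t_{off}$. When the parameters vary, these lengths are evaluated at the start of the run.

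For constant parameters we also use a weaker measure. If appliance $i$ starts $n_i(t)$ times in $[0,t]$, its *wear* is
$$
\limsup_{t\to\infty}\frac{P_i\,n_i(t)}{t}-1 .
$$
An $\epsilon$-gentle schedule has wear at most $\epsilon/(1-\epsilon)$ for every appliance. Our schedules are gentle, while our lower bound assumes only small wear.

(4) The *baseline* is $B(t)=\sum_i p_id_i(t)$. Write
$$
\langle f\rangle=\liminf_{t\to\infty}\frac1t\int_0^t|f(s)|\,ds .
$$
The *ripple* of a schedule is $\inf_m\langle D-m\rangle$, where $m$ ranges over the constants.

## III. Thermal Model and the Shortened Cycle

As in [1] and [2], each room obeys
$$
\tau\,\dot T=T_{out}-T-T_gu+w,
\tag{2}
$$
where $w$ is a disturbance. The parameter vector $q=(\tau,T_g,T_{out},T_{min},T_{max})$ may depend on the room and on time. It lies in a fixed compact set $Q$ on which
$$
\tau>0,\qquad T_{out}-T_g<T_{min}<T_{max}<T_{out}.
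$$
The comfort band is $[T_{min},T_{max}]$, and
$$
t_{on}=\tau\ln\frac{T_{max}+T_g-T_{out}}{T_{min}+T_g-T_{out}},\qquad
t_{off}=\tau\ln\frac{T_{out}-T_{min}}{T_{out}-T_{max}} .
\tag{3}
$$
With constant parameters and $w=0$, no comfortable run is longer than the corresponding value in (3).

Units are fixed throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $Q$ and may change from line to line. The fractional part of $x$ is $\{x\}$.

The first lemma shows that a slightly shorter cycle creates a temperature margin without changing the duty cycle.

**Lemma 1.** Fix $q\in Q$ and $0<\epsilon\le1$, and let $\rho=1-\epsilon/2$. Drive (2), with $w=0$, by alternating runs of lengths $\rho t_{on}$ and $\rho t_{off}$. The periodic response lies inside the comfort band. Each of its two extreme values is at distance between $c\epsilon$ and $C\epsilon$ from the corresponding end of the band.

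*Proof:* Put $x=(T_{out}-T)/T_g$, so that $\tau\dot x=u-x$. With $a=t_{on}/\tau$ and $b=P/\tau>a$, the extreme values are
$$
x_+(\rho)=\frac{1-e^{-\rho a}}{1-e^{-\rho b}},\qquad
x_-(\rho)=\frac{e^{\rho a}-1}{e^{\rho b}-1}.
$$
At $\rho=1$ they correspond to the ends of the band. The function $f(y)=y/(e^y-1)$ is strictly decreasing, and
$$
\rho\,\partial_\rho\ln x_\pm=f(\pm\rho a)-f(\pm\rho b).
$$
Hence $\partial_\rho x_+>0>\partial_\rho x_-$. By compactness, both derivatives are bounded and bounded away from zero for $q\in Q$ and $\rho\in[1/2,1]$. ∎

## IV. Balancing the Phases of the Pool

We use the following result of Lovett and Meka [15, Theorem 4], with their approximation parameter sent to zero. Let $x\in[-1,1]^n$. Suppose finitely many nonzero vectors $a_f\in\mathbb R^n$ and tolerances $\lambda_f\ge0$ satisfy
$$
\sum_f\exp\Big(-\frac{\lambda_f^2}{16\|a_f\|_2^2}\Big)\le\frac n{16}.
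\tag{4}
$$
Then some $x'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|a_f\cdot(x'-x)|\le\lambda_f$ for all $f$.

For integers $s\ge1$ and $0\le l\le L$, let $\mathcal V$ be the set of real arrays $v(r,k)$, $1\le r\le s$, $0\le k<2^L$, such that
$$
|v(r,k)|\le1,\qquad |v(r,k+1)-v(r,k)|\le2^{l-L},\qquad
\sum_{r,k}|v(r,k+1)-v(r,k)|\le s .
$$
This set is convex and symmetric.

**Lemma 2.** Let $\mathcal U_1,\dots,\mathcal U_N\subset\mathcal V$ each contain $0$ in their convex hull. There are $v_i\in\mathcal U_i$ with
$$
\Big\|\sum_iv_i\Big\|_\infty\le C\,2^{l/4}\sqrt s ,
$$
where $C$ is an absolute constant.

*Proof:* We first show that any finite list of arrays in $\mathcal V$ has a signed sum of norm at most $\beta=C2^{l/4}\sqrt s$.

The functionals of order $0$ are $v\mapsto v(r,0)$. For $1\le j\le L$, those of order $j$ are $v\mapsto v(r,k)-v(r,k-2^{L-j})$, where $k$ is an odd multiple of $2^{L-j}$. There are $s2^j$ functionals of order at most $j$. By binary expansion, each entry of $v$ is a sum of at most one functional of each order. For $v\in\mathcal V$, the functionals of order $j$ satisfy
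$$
\sum_f|f(v)|\le s,\qquad |f(v)|\le\min\{2,2^{l-j}\}\le2\cdot2^{(l-j)/2}.
$$

Start with all coefficients equal to zero. Suppose $n$ of them have not yet reached $\pm1$. Let $a_f\in\mathbb R^n$ list the values of $f$ on the corresponding arrays, and discard zero vectors. Then
$$
\|a_f\|_2^2\le4n,\qquad \sum_{f\text{ of order }j}\|a_f\|_2^2\le2ns\,2^{(l-j)/2}.
\tag{5}
$$
Give order $j$ the tolerance $0$ if $s2^j\le n/32$. These orders contribute at most $n/32$ to (4). Give every other order the tolerance
$$
\lambda_j=K_0\,2^{l/4}\,2^{-j/16}\big(s\min\{s,n\}\big)^{1/4}.
$$
If $n\ge s$, then (5) and $e^{-y}\le1/y$ bound the contribution of order $j$ by $32n2^{-3j/8}/K_0^2$. If $n<s$, then (5) and $e^{-y}\le1/y^2$ bound it by $2048\,n2^{-j/4}/K_0^4$. So (4) holds for a large absolute constant $K_0$.

The resulting step at least halves $n$. It changes each entry of the weighted sum by at most the sum of the tolerances, which is at most
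$$
C\,2^{l/4}\sqrt s\,\min\{(n/s)^{1/4},(s/n)^{1/16}\}.
$$
Summing over the steps gives the bound $\beta$.

Now write $0$ as a finite convex combination of elements of each $\mathcal U_i$. For large $b$, perturb the weights to nonnegative multiples of $2^{-b}$ that still sum to one for each $i$, changing the total weighted sum by at most $1$ in norm. For each $i$, an even number of the weights are odd multiples of $2^{-b}$. Pair the corresponding arrays.

The half-difference of each pair lies in $\mathcal V$. Choose signs for all these half-differences as above, and move weight $2^{-b}$ within each pair in the direction of its sign. All weights become nonnegative multiples of $2^{-b+1}$, and the total changes by at most $2^{-b+1}\beta$. Repeat until all weights are $0$ or $1$. The final sum has norm at most $2\beta+1$. ∎

The theorem below is the main step. It allows two phases per load, one for the on-switches and one for the off-switches.

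**Theorem 1.** Let $A\ge1$ and $0<h\le1/(14A)$. For $i=1,\dots,N$, let $g_i$ be a real $1$-periodic function with mean zero and variation at most $2$ per period. Let $\phi_{i,1},\phi_{i,2}$ be Lipschitz functions on $[0,\infty)$ with derivatives in $[1/A,A]$. There are Lipschitz corrections $\theta_i$, with $\theta_i(0)=0$ and $|\dot\theta_i|\le7h$, such that
$$
\Big|\sum_{i=1}^Ng_i\big(\phi_{i,a}(t)+\theta_i(t)\big)\Big|\le C_A\,h^{-1/2}
\tag{6}
$$
for $a=1,2$ and all $t\in h\mathbb Z$ with $t\ge1/h$. The constant $C_A$ depends only on $A$. The corrections at time $t$ use the phases only up to time $t+5/h$.

*Proof:* We build random corrections on several scales and then fix their random variables one group at a time.

*Random corrections.* Let $L=\lceil\log_2(1/h)\rceil$, and set
$$
M_l=h^{-1}2^{-3l/4},\qquad 0\le l\le L .
$$
Since $h\le1/8$, every $M_l$ is at least $1$. Let $\xi_{i,l,b}$, $b\ge1$, be independent and uniform on $[0,2^{-l})$, and let $\xi_{i,l,0}=0$. For $t=(b+r)M_l$, with $b$ a nonnegative integer and $0\le r\le1$, define
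$$
\eta_{i,l}(t)=(1-r)\,\xi_{i,l,b}+r\,\xi_{i,l,b+1}\qquad(l\ge1).
$$
At level $0$, interpolate forward around the circle:
$$
\eta_{i,0}(0)=0,\qquad
\eta_{i,0}(t)=\eta_{i,0}(bM_0)+r\,\{\xi_{i,0,b+1}-\xi_{i,0,b}\}.
$$
Put $\theta_i=\sum_l\eta_{i,l}$ and $X_{i,a}=\phi_{i,a}+\theta_i$. For every outcome,
$$
|\dot\theta_i|\le\sum_l2^{-l}/M_l\le7h .
$$
Thus $X_{i,a}$ has speed in $[1/(2A),2A]$.

Modulo $1$, the variable $\xi_{i,l,b}$ affects $X_{i,a}(t)$ only in the window $|t-bM_l|<M_l$. For $b\ge1$, the variable $\xi_{i,0,b}$ is uniform and independent of $\{\xi_{i,0,b+1}-\xi_{i,0,b}\}$. Hence $X_{i,a}(t)$ is uniform modulo $1$ for $t\ge M_0$, and the sum in (6) has expectation zero.

*One stage.* Order the pairs $(l,b)$ lexicographically and proceed by recursion. At stage $(l,b)$ we fix $\xi_{i,l,b}$ for all $i$. For a candidate value $\xi$, let
$$
G_i^\xi(a,t)=\mathbb E\big[g_i(X_{i,a}(t))\mid\xi_{i,l,b}=\xi\big].
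$$
Here the earlier variables are held at their chosen values and the later ones are integrated out. The time $t$ ranges over the points of $h\mathbb Z$ in the window with $t\ge M_0$.

We have $|G_i^\xi|\le1$, because $|g_i|\le1$. Every path $X_{i,a}$ is increasing and advances by at most $4AM_l$ in the window. So the variation of $G_i^\xi(a,\cdot)$ is at most $2(4AM_l+1)\le10AM_l$.

Suppose $l<L$. No variable of level $l+1$ has been fixed. Since $t\ge M_{l+1}$, the value $\eta_{i,l+1}(t)$ has an independent uniform summand whose range has length between $2^{-l-2}$ and $1/2$. Therefore $X=X_{i,a}(t)$ has conditional density at most $2^{l+2}$ modulo $1$. Write $\operatorname{TV}$ for total variation. Since $\int_0^1\operatorname{TV}(g_i;[x,x+y])\,dx\le2y$, we obtain
$$
|G_i^\xi(a,t+h)-G_i^\xi(a,t)|
\le\mathbb E\operatorname{TV}\big(g_i;[X,X+2Ah]\big)
\le16A\,2^lh\le32A\,2^{l-L}.
$$
For $l=L$, the last bound follows from $|G_i^\xi|\le1$.

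Subtract from $G_i^\xi$ its average over $\xi$, and divide by $64A$. Cut the two resulting time sequences into rows of length $2^L$. Complete the last row of each by repeating its final value, and add zero rows until there are $s=\lceil8M_l\rceil$ rows. The three bounds above show that the array lies in $\mathcal V$.

For each $i$, these arrays have mean zero over $\xi$, so their convex hull contains $0$. By Lemma 2 we can fix all the $\xi_{i,l,b}$ so that the conditional expectation of the sum in (6) changes by at most
$$
CA\,2^{l/4}\sqrt{M_l}=CA\,h^{-1/2}\,2^{-l/8}
\tag{7}
$$
at the times under consideration. Outside the window it does not change.

*Conclusion.* Each time lies in at most two windows of each level. Summing (7) over the levels gives (6).

A stage uses only the phases in its own window and the earlier choices whose windows overlap it. Passing to an earlier window of the same level moves the right endpoint to the left. Passing to a coarser level $l'$ moves it to the right by at most $2M_{l'}$. The total look-ahead is therefore at most $2\sum_lM_l\le5/h$. ∎

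**Remark 1.** The shrinking windows are what keep logarithms out of (6). A correction of size $2^{-l}$ can be renewed more often than a correction of size $1$ under the same speed limit. The sharp edges of the waveforms are therefore balanced over shorter windows, and the errors (7) are summable.

## V. Steady State Operation of the Pool

We now turn the balanced phases into packets. Theorem 1 controls both the demand and the number of appliances that are about to switch. Those appliances serve as the operator's reserve.

**Theorem 2.** There are positive constants $\epsilon_0,c_1,c_2,C$, depending only on $Q$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $h=c_1\epsilon$. Assume that, for every room:

- the parameter path $q_i(t)\in Q$ is $h$-Lipschitz and is known $5/h$ time units ahead;
- the unknown disturbance satisfies $|w_i(t)|\le h$;
- the initial temperature and switch state are known, and the temperature is at least $C\epsilon$ inside the band.

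(a) There is a comfortable $\epsilon$-gentle schedule with packet length $h$ such that
$$
|D(kh)-B(kh)|\le C\epsilon^{-1/2}\qquad\text{for all }kh\ge2/h .
$$

(b) Suppose also that $S\ge C\epsilon^{-3/2}$. Let $m_k$ be any targets with $|m_k-B(kh)|\le c_2\epsilon S$, where $m_k$ is revealed at time $kh$. There is a comfortable $\epsilon$-gentle schedule with packet length $h$ such that
$$
|D(kh)-m_k|\le1/2\qquad\text{for all }kh\ge2/h .
$$
If all ratings equal $1$ and the targets are integers, then $D(kh)=m_k$ at these times.

*Proof:* In this proof, the constants in $O(\cdot)$ depend on $Q$ but not on $c_1\le1$.

*Nominal cycles.* Let $\rho=1-\epsilon/2$. Let $\Gamma(q,\psi)$ be the periodic response of Lemma 1, written as a $1$-periodic function of the phase $\psi$, with the appliance on when $\{\psi\}<d$. It is continuous, and it has bounded derivatives on each of its two branches. By Lemma 1, we can choose $\phi_i(0)$ to match the initial temperature and switch state. Set
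$$
\phi_i(t)=\phi_i(0)+\int_0^t\frac{ds}{\rho P_i(s)} .
$$
For small $\epsilon_0$, the functions $\phi_i$ and $\phi_i-d_i$ have speeds in $[1/A,A]$, where $A$ depends only on $Q$. Apply Theorem 1 to these two phases, with $g_i=p_i\sigma$ and $\sigma(x)=\{x\}-1/2$.

Put $\psi_i=\phi_i+\theta_i$. Let the nominal state $u_i^0$ be $1$ when $\{\psi_i\}<d_i$ and $0$ otherwise. Then
$$
u_i^0=\lfloor\psi_i\rfloor-\lfloor\psi_i-d_i\rfloor=d_i+\sigma(\psi_i-d_i)-\sigma(\psi_i).
$$
With $E=C_Ah^{-1/2}$, Theorem 1 gives
$$
\Big|\sum_ip_iu_i^0(kh)-B(kh)\Big|\le2E\qquad(kh\ge1/h).
\tag{8}
$$

*Short delays are safe.* We claim that any schedule obtained by delaying each nominal switch by at most $2h$ is comfortable and $\epsilon$-gentle.

A nominal run lasts at most $2A$. During it, $P_i$ and $d_i$ change by $O(h)$, and $\dot\psi_i=1/(\rho P_i)+O(h)$. So its length is $\rho t_{on}+O(h)$ or $\rho t_{off}+O(h)$. The same holds after the delays. For small $c_1$, the schedule is therefore $\epsilon$-gentle.

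Let $Y_i(t)=\Gamma(q_i(t),\psi_i(t))$, and omit the index $i$. The chain rule gives, almost everywhere,
$$
\tau\dot Y=T_{out}-Y-T_gu^0+O(h).
$$
The error $e=T-Y$ thus satisfies $e(0)=0$ and
$$
\tau\dot e=-e-T_g(u-u^0)+O(h).
$$
In each unit time interval, $u\ne u^0$ on a set of measure $O(h)$. Variation of constants gives $|e(t)|=O(h)$ for all $t$. By Lemma 1, $Y$ stays at least $c\epsilon$ inside the band. For small $c_1$, the room stays in its band, and the claim is proved.

*Part (a).* Use $u_i(t)=u_i^0(kh)$ on $[kh,(k+1)h)$. The claim and (8) give the result.

*Part (b).* Let $kh\ge2/h$. Let $\mathcal O_k$ and $\mathcal F_k$ be the sets of appliances whose nominal state switches on and off, respectively, during $((k-1)h,kh]$. Since $\lfloor x\rfloor=x-\sigma(x)-1/2$, Theorem 1 gives
$$
\sum_{i\in\mathcal O_k}p_i
=\sum_ip_i\big(\lfloor\psi_i(kh)\rfloor-\lfloor\psi_i(kh-h)\rfloor\big)
\ge\frac{hS}{2A}-2E .
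\tag{9}
$$
The same bound holds for $\mathcal F_k$, with $\psi_i-d_i$ in place of $\psi_i$.

Take $c_2=c_1/(4A)$. By (8), the mismatch $r_k=\sum_ip_iu_i^0(kh)-m_k$ satisfies
$$
|r_k|\le2E+\frac{hS}{4A}.
$$
This is at most the right side of (9) once $S\ge16AE/h$. That condition follows from $S\ge C\epsilon^{-3/2}$ for a suitable $C$.

Start from the schedule of part (a). If $r_k>0$, keep some members of $\mathcal O_k$ off for one more packet. If $r_k<0$, keep some members of $\mathcal F_k$ on for one more packet. All ratings are at most $1$, so by adding members one at a time we can bring their total rating within $1/2$ of $|r_k|$.

Nominal runs are longer than $2h$. A postponed appliance therefore belongs to neither $\mathcal O_{k+1}$ nor $\mathcal F_{k+1}$, and it takes its nominal state in the next packet. Each switch is delayed by at most $2h$, so the claim applies. With unit ratings and integer targets, the remaining error is an integer of absolute value at most $1/2$, so it is zero. ∎

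**Remark 2.** For constant parameters and unit ratings, let every $m_k$ be the integer nearest to $B$. When $N$ is large, part (b) applies with $\epsilon=CN^{-2/3}$. This gives the fixed packet count of [1] for a heterogeneous pool, and every run keeps all but a fraction $CN^{-2/3}$ of its thermostat length.

**Remark 3.** Within their range, the targets in part (b) obey no ramp limit and no energy limit. They may stay at one end of the range forever, or jump between its ends at every packet.

## VI. From the Schedule to a Fundamental Limit

In this section all ratings equal $1$, the parameters are constant, and $w=0$. We make one assumption on $Q$.

(H) The set $Q$ contains a nondegenerate segment along which only $\tau$ varies.

The difficult pool has one group of appliances with distinct periods, and all the other appliances share a different period. The next two lemmas show that the first group cannot cancel its own fluctuation, and cannot confine it to rare bursts.

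For a function $f$ on $[0,2\pi)$, let $\|f\|_1$ be the mean of $|f|$, and let $\hat f(k)$ be the mean of $f(x)e^{-\mathrm ikx}$.

**Lemma 3.** There are absolute constants $\alpha>0$ and $n_0$ such that, for each $n\ge n_0$, some set $\Lambda\subset\{1,\dots,n\}$ has the following property. Whenever $\|f\|_1\le\alpha\sqrt n$, more than $n/8$ of the indices $k\in\{1,\dots,n\}$ satisfy
$$
\big|\,|\hat f(k)|-\mathbf 1_\Lambda(k)\big|>1/4 .
\tag{10}
$$

*Proof:* Let $z=(\hat f(k))_{k=1}^n$, and take $8n$ equally spaced points $x_r$ on the circle. By Bernstein's inequality, a trigonometric polynomial $p$ of degree at most $n$ satisfies $\max|p|\le2\max_r|p(x_r)|$. For $p(x)=\sum_{k=1}^n\bar y_ke^{-\mathrm ikx}$ this gives
$$
\operatorname{Re}\sum_k\bar y_kz_k\le\alpha\sqrt n\,\max|p|
\le3\alpha\sqrt n\max_{r,\ \zeta^4=1}\operatorname{Re}\,\zeta p(x_r).
$$
By separation, $z$ lies in the convex hull of the $32n$ vectors $3\alpha\sqrt n\,\zeta\,(e^{-\mathrm ikx_r})_{k=1}^n$. Each has Euclidean norm $3\alpha n$.

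Sample $b=\lceil\alpha n\rceil$ of these vectors independently from a distribution with mean $z$. Their average has expected squared distance at most $9\alpha n$ from $z$. So some such average $z'$ satisfies $\|z-z'\|_2^2\le9\alpha n$. For small $\alpha$ and $n\ge1/\alpha$, the number of possible averages is at most
$$
\binom{32n+b}{b}\le(33e/\alpha)^{2\alpha n}<e^{n/8}.
$$

Each average $z'$ defines a set $\{k:|z'_k|>1/2\}$. By Hoeffding's inequality, a uniformly random subset of $\{1,\dots,n\}$ differs from a given set in at most $n/4$ places with probability at most $e^{-n/8}$. Hence some $\Lambda$ differs from each of these sets in more than $n/4$ places.

At most $144\alpha n\le n/8$ indices have $|z_k-z'_k|\ge1/4$. At every other place of difference, (10) holds. ∎

We also need the Carleson–Hunt inequality [20] on the integers [21]. For every finitely supported sequence $(y_k)$,
$$
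\sum_{j\in\mathbb Z}\ \sup_x\Big|\sum_{k\ne j}\frac{y_ke^{-\mathrm ikx}}{k-j}\Big|^2\le C\sum_k|y_k|^2 ,
\tag{11}
$$
where $C$ is absolute.

**Lemma 4.** There is an absolute constant $\delta>0$ with the following property. Let $n$ and $\Lambda$ be as in Lemma 3. For $j\in\Lambda$, let $a_j$ be a function on $[0,2\pi)$ with $|a_j|=1$ and finite variation $v_j$. Then
$$
\Big\|\sum_{j\in\Lambda}a_j(x)e^{\mathrm ijx}\Big\|_1\ge\alpha\sqrt n\,\Big(1-\frac1{\delta n}\sum_jv_j\Big).
\tag{12}
$$

*Proof:* For a finitely supported sequence $\nu=(\nu_j)$ of complex measures on the circle, define
$$
H\nu(k)=\sum_{j\ne k}\frac1{k-j}\int e^{-\mathrm ikx}\,d\nu_j(x),\qquad V=\sum_j\|\nu_j\|,
$$
where $\|\nu_j\|$ is the total variation norm. By duality, (11) gives $\sum_k|H\nu(k)|^2\le C\sum_j\|\nu_j\|^2$. We first use the Calderón–Zygmund decomposition to deduce
$$
\#\{k:|H\nu(k)|>1/8\}\le CV .
\tag{13}
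$$

Take the maximal dyadic intervals $I\subset\mathbb Z$ on which the mean of $\|\nu_j\|$ exceeds $1$. They are disjoint, their total length is at most $V$, and the mean on each is at most $2$. Form $\nu'$ by replacing the measures on each $I$ by their average. Then $\|\nu'_j\|\le2$ for all $j$, and $\sum_j\|\nu_j'\|\le V$. Hence $\sum_k|H\nu'(k)|^2\le CV$.

The remainder $\nu''=\nu-\nu'$ sums to zero on each $I$. For $k$ outside the tripled interval $3I$, we may therefore subtract from $1/(k-j)$ its value at a fixed point of $I$. The contribution of $I$ to $|H\nu''(k)|$ is then at most
$$
\frac{2|I|}{\operatorname{dist}(k,I)^2}\sum_{j\in I}\|\nu_j\| .
$$
So the sum of $|H\nu''(k)|$ outside the tripled intervals is at most $CV$. Those intervals contain at most $3V$ points. Chebyshev's inequality gives (13).

Now let $f$ be the sum in (12). We may assume $\sum_jv_j\le\delta n$. Regard $a_j$ as a periodic function, and put $d\nu_j=e^{\mathrm ijx}\,da_j/(2\pi\mathrm i)$. Including the jump at $2\pi$, we have $\|\nu_j\|\le v_j$. Integration by parts gives
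$$
\hat f(k)=H\nu(k)+\begin{cases}\hat a_k(0),&k\in\Lambda,\\0,&k\notin\Lambda.\end{cases}
$$
Also $1-v_k\le|\hat a_k(0)|\le1$. Thus (10) requires either $v_k>1/8$ or $|H\nu(k)|>1/8$. By (13), this happens for at most $(8+C)\delta n$ indices. For small $\delta$ that is at most $n/8$, so Lemma 3 forces $\|f\|_1>\alpha\sqrt n$. ∎

**Theorem 3.** Assume (H). For all sufficiently large $N$ and sufficiently small $\epsilon>0$, there is a pool of $N$ unit-rated appliances, with constant parameters in $Q$ and no disturbances, that has the following property. From any initial state, every comfortable schedule in which each appliance has wear at most $\epsilon$ has ripple at least
$$
c\min\{N,1/\epsilon\}^{1/2}-C\epsilon N .
$$

*Proof:* Along the segment in (H), the duty cycle $d$ is constant. The frequency $\omega=2\pi/P$ takes every value in some interval $[\omega_0,\omega_0+2\gamma]$ with $0<2\gamma\le\omega_0$.

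Let $n=\lfloor\min\{N,c_3/\epsilon\}\rfloor$, where $c_3=\delta\gamma/(8\pi\omega_0)$, and take $\Lambda$ from Lemma 3. Give appliance $j\in\Lambda$ the frequency $\omega_j=\omega_0+\gamma j/n$. Give all other appliances the frequency $\omega_0+2\gamma$.

*Phases of an arbitrary schedule.* Let $\chi$ be the $2\pi$-periodic indicator of $[0,2\pi d)$. Define a phase $\varphi_j$ that starts at $0$ if appliance $j$ is initially on, and at $2\pi d$ otherwise. It grows at rate $\omega_j$ between switches. At each switch it jumps to the end of the current on-arc or off-arc. Comfortable runs are no longer than (3), so the jumps are nonnegative, and
$$
u_j(t)=\chi(\varphi_j(t)),\qquad \varphi_j(t)=\omega_jt+J_j(t),
$$
with $J_j$ nondecreasing. Since $\varphi_j(t)=2\pi n_j(t)+O(1)$, the wear bound gives
$$
\limsup_{t\to\infty}J_j(t)/t\le\omega_j\epsilon\le2\omega_0\epsilon .
\tag{14}
$$
Extend $\varphi_j$ and $u_j$ to negative times without jumps of the phase.

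*Filtering the demand.* The coefficient $\hat\chi(1)$ is nonzero. Choose a Schwartz function $K$ whose Fourier transform $\int K(t)e^{-\mathrm i\omega t}dt$ is supported in $(0,\omega_0+2\gamma)$ and equals $1/\hat\chi(1)$ on $[\omega_0,\omega_0+\gamma]$. Convolution with $K$ annihilates constants. For every $\theta$, it maps the pure wave $\chi(\omega_jt+\theta)$ to $\mathbf 1_\Lambda(j)e^{\mathrm i(\omega_jt+\theta)}$. We claim that
$$
\big|K*u_j(t)-\mathbf 1_\Lambda(j)e^{\mathrm i\varphi_j(t)}\big|
\le C\int\frac{dJ_j(s)}{(1+|t-s|)^2}.
\tag{15}
$$

To see this, start from the pure wave whose phase at time $t$ is $\varphi_j(t)$. Insert the jumps one at a time, moving outward from $t$ on each side. A jump of size $y$ at time $s$ shifts a pure wave on the half-line beyond $s$. It changes that wave on a set of measure at most $Cy$ in each unit interval. Since $K$ decays rapidly, the convolution at $t$ changes by at most $Cy(1+|t-s|)^{-2}$. Summing over the jumps, and using dominated convergence, proves (15).

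By (14), the integral of the right side of (15) over $t\in[0,Z]$ is at most $CJ_j(2Z)+O(1)$ as $Z\to\infty$. Its upper time average is therefore at most $C\epsilon$. Put $F=\sum_{j\in\Lambda}e^{\mathrm i\varphi_j}$. Summing (15) over all $N$ appliances gives, for every constant $m$,
$$
\langle F\rangle\le\Big(\int|K|\Big)\langle D-m\rangle+C\epsilon N .
\tag{16}
$$

*The size of $F$.* Divide time into windows of length $W=2\pi n/\gamma$. On window $b$, write $t=bW+nx/\gamma$ with $0\le x<2\pi$. Then
$$
|F(t)|=\Big|\sum_{j\in\Lambda}a_j(x)e^{\mathrm ijx}\Big|,\qquad a_j(x)=e^{\mathrm iJ_j(t)} .
$$
The variation $v_j$ of $a_j$ is at most the increase of $J_j$ on the window. By (14), the upper average of $\sum_jv_j$ over the windows is at most
$$
2\omega_0\epsilon\,Wn=4\pi\omega_0\epsilon n^2/\gamma\le\delta n/2 .
$$
Averaging (12) over the windows gives $\langle F\rangle\ge\alpha\sqrt n/2$. With (16), this proves the theorem. ∎

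**Remark 4.** The proof uses only comfort and the long-run number of starts. It covers controllers with full information and arbitrarily short packets. It also covers controllers that save their extra starts and spend them in bursts.

We can now define $R(N,\epsilon)$ precisely. For a pool of $N$ unit-rated appliances with constant parameters in $Q$ and $w=0$, take the infimum of the ripple over all initial states and all comfortable schedules in which each appliance has wear at most $\epsilon$. Then $R(N,\epsilon)$ is the supremum of this value over all such pools.

**Corollary.** Assume (H). Then (1) holds for all sufficiently large $N$, with constants depending only on $Q$.

*Proof:* Theorem 2(a), applied with $\epsilon/2$, gives $R\le C\epsilon^{-1/2}$ for small $\epsilon$. Ordinary thermostats have zero wear. With independent uniform initial phases they satisfy $\mathbb E|D(t)-B|\le\sqrt N/2$, so Fatou's lemma gives $R\le\sqrt N/2$.

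If $\epsilon\le cN^{-2/3}$ with $c$ small, the negative term in Theorem 3 is at most half of the positive term. This gives the matching lower bounds. Finally, Remark 2 gives $R(N,CN^{-2/3})=0$, and $R$ is nonincreasing in $\epsilon$. ∎

## VII. Robustness Analysis

Theorem 2 tolerates disturbances of order $\epsilon$, follows targets in a range of order $\epsilon S$, and settles in time of order $1/\epsilon$. For comfortable $\epsilon$-gentle schedules and small $\epsilon$, none of these orders can be improved. It is enough to consider constant parameters.

*Disturbances.* A small constant disturbance $w>0$ replaces $T_{out}$ by $T_{out}+w$. The appliance must still cycle, and by (3) its longest comfortable off-run is at most $(1-cw)t_{off}$. So no schedule is both comfortable and $\epsilon$-gentle when $w$ is a large multiple of $\epsilon$.

*Target range.* With $w=0$, each run has between $1-\epsilon$ and $1$ times its thermostat length. The long-run mean demand is therefore within $C\epsilon S$ of $B$. No larger constant offset can be sustained.

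*Settling time.* Take identical undisturbed rooms in the same initial state. The first switch of each must occur within $O(\epsilon)$ of the thermostat's first switch, since otherwise the next run could not be long enough. The $k$-th switches then lie within $O(k\epsilon)$ of one another. Until time $c/\epsilon$, the demand still reaches both $0$ and $S$ in every cycle.

## VIII. Conclusions and Future Work

In the first-order model with known constant parameters, exactly flat demand from $N$ equally rated heterogeneous appliances costs a fraction of order $N^{-2/3}$ in extra cycling per appliance, in the worst case. Below that threshold, the best guaranteed ripple has order $\min\{N,1/\epsilon\}^{1/2}$. A packetized schedule reaches the threshold up to a constant while protecting every run, and no other form of control improves the order.

The constants have not been optimized, so the results are scaling laws rather than design values for a small building. Particular pools may also be cheaper to flatten than the worst one. We leave open how the threshold depends on the distribution of periods in a given pool, and how far temperature feedback can replace the forecast assumed in Theorem 2.

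## References

[1] B. Zhang and J. Baillieul, "A packetized direct load control mechanism for demand side management," arXiv:1301.5593, 2013.

[2] S. Ihara and F. C. Schweppe, "Physically based modeling of cold load pickup," *IEEE Trans. Power Apparatus and Systems*, vol. 100, 1981.

[3] T. X. Nghiem, M. Behl, R. Mangharam and G. J. Pappas, "Green scheduling of control systems for peak demand reduction," *Proc. IEEE CDC-ECC*, 2011.

[4] K. J. Kircher, A. O. Aderibole, L. K. Norford and S. B. Leeb, "Distributed peak shaving for small aggregations of cyclic loads," *IEEE Trans. Power Delivery*, 2022.

[5] J. Bendtsen and S. Sridharan, "Efficient desynchronization of thermostatically controlled loads," arXiv:1302.2384, 2013.

[6] B. M. Sanandaji, H. Hao, K. Poolla and T. L. Vincent, "Improved battery models of an aggregation of thermostatically controlled loads for frequency regulation," arXiv:1310.1693, 2013.

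[7] A. Coffman, N. Cammardella, P. Barooah and S. Meyn, "Aggregate capacity of TCLs with cycling constraints," arXiv:1909.11497, 2019.

[8] S. Tindemans and G. Strbac, "Low-complexity decentralized algorithm for aggregate load control of thermostatic loads," arXiv:2010.12443, 2020.

[9] A. Coffman, A. Bušić and P. Barooah, "A unified framework for coordination of thermostatically controlled loads," arXiv:2108.05840, 2021.

[10] P. Nilsson and N. Ozay, "Control synthesis for permutation-symmetric high-dimensional systems with counting constraints," arXiv:1706.07863, 2017.

[11] S. Jang, N. Ozay and J. L. Mathieu, "An invariant set construction method, applied to safe coordination of thermostatic loads," arXiv:2202.05887, 2022.

[12] S. C. Ross and J. L. Mathieu, "Strategies for network-safe load control with a third-party aggregator and a distribution operator," arXiv:2012.02152, 2020.

[13] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

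[14] V. Reis, "Balancing polynomials in the Chebyshev norm," arXiv:2009.05692, 2020.

[15] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015. Theorem numbering follows arXiv:1203.5747.

[16] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[17] N. Bansal, D. Dadush, S. Garg and S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues," *Proc. ACM STOC*, 2018.

[18] G. Kozma and A. Olevskii, "Homeomorphisms and Fourier expansion," arXiv:2306.17325, 2023.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] L. Carleson, "On convergence and growth of partial sums of Fourier series," *Acta Math.*, vol. 116, 1966; R. A. Hunt, "On the convergence of Fourier series," in *Orthogonal Expansions and their Continuous Analogues*, 1968.

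[21] J. Campbell and K. Petersen, "The spectral measure and Hilbert transform of a measure-preserving transformation," *Trans. Amer. Math. Soc.*, vol. 313, 1989.
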